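# The Communication and Privacy Cost of Non-convex and Non-smooth Federated Learning: A Characterization for Every Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) often combines a smooth loss with a non-smooth, possibly non-convex regularizer that makes the model sparse or quantized. Private algorithms for such problems are usually analyzed through stationarity, which says little about the objective value. This paper determines the cost of approaching the *global* minimum, for every regularizer with bounded domain and for convex or non-convex losses. One packing number of the regularizer governs the gradient evaluations, the communicated bits and the records needed for differential privacy with an untrusted server. The characterization is tight up to polynomials, with an accuracy slack equal to any fixed constant plus a term of order $1/N$ for $N$ clients. The lower bound allows unlimited interaction and local computation. For separable regularizers we obtain a formula for the best attainable error, exact as $N$ grows: above it a constant number of rounds suffices, and below it the cost is exponential in the dimension. For every fixed $N\ge2$, we also prove that the threshold is sharp and that the costs of communication and privacy are polynomially equivalent.

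## I. Introduction

In federated learning [1], clients train a shared model by exchanging messages with a parameter server (PS). Bandwidth is limited, and the messages must not reveal individual records. The model is often required to be sparse or quantized as well. These requirements interact: an average of sparse models is typically dense, which is known as the *curse of primal averaging* [2].

Li, Huang, Wang, Chi and Quek [3] study these issues together. They minimize a smooth non-convex loss plus a non-smooth, possibly non-convex regularizer, using a primal-dual method with differential privacy (DP) and model sparsification. Their convergence theorem concerns stationary points. Stationarity can be uninformative here, since under a quantization constraint every feasible model is a local minimum. This leaves a basic question open: **for a given regularizer, how good a model can be trained with limited communication or under privacy?**

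We answer it for every regularizer with bounded domain. A gradient at one point yields a proximal step, and it rules out many models as substantial improvements on that step. Call the remaining models *contenders*. If they span many nearly orthogonal directions, an optimum can be hidden among them, and no protocol finds it cheaply. Otherwise, one of a few moves brings the PS closer to the optimum.

### A. Related Work

Private stationarity guarantees for composite FL appear in [3], [4]. For global minimization, Alistarh and Korhonen [5] use set disjointness to prove an exponential communication bound for non-convex losses on a cube.

Global guarantees are known for particular regularizers. With condition number $\kappa$, one can match the best $s$-sparse model using $O(\kappa s)$ nonzeros [6], [7]. Lin, Mirrokni and Woodruff [8] show, under a small-set expansion hypothesis, that polynomial-time algorithms cannot lower the exponent of $\kappa$. Non-convex penalties can also be handled when the curvature of the loss outweighs their concavity [9], and the quadratic envelope is an established relaxation [10], [11]. We know of no earlier characterization that covers arbitrary regularizers, or earlier proof that this relaxation is optimal among subexponential protocols.

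Several of our techniques have precedents. Nearly orthogonal families, and steps toward a correlated member of such a family, characterize statistical query learning [12], [13]. Privacy has been related to statistical queries [14] and to two-party communication [15]. Turning a relaxation gap into an unconditional lower bound recalls Vondrák's symmetry gap [16]. Lemma 2 combines the direct-sum argument of [17] with a staircase distribution from fingerprinting codes [18], [19]. The elimination protocol in Appendix D is in the spirit of Yannakakis's clique-versus-independent-set protocol [20] and of hypergraph containers [21].

### B. Contributions

- **A characterization for every regularizer.** One private algorithm, whose clients only evaluate gradients and losses, is within a polynomial of every protocol, up to the stated accuracy slack (Theorems 1 and 2).
- **An explicit threshold.** For separable regularizers, the best error attainable at subexponential cost is a gap between two quadratic envelopes, up to $O(1/N)$ (Theorem 3). For example, with many clients, matching the best quantized model requires a grid exactly $\lceil\kappa\rceil$ times finer.
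- **Any number of clients.** For each fixed $N\ge2$, whatever is attainable with few bits *or* with few private records is attainable with both at polynomial cost. For separable regularizers the cost jumps from $O(d^2)$ to $e^{\Omega(d)}$ at a single threshold (Theorem 4).

**Synopsis:** Table I lists the notation. Section II gives preliminaries, Section III the algorithm, and Section IV the theorems. Section V works out examples and Section VI concludes. Proofs are in the appendices.

**Table I: Notations**

| Notation | Description |
|---|---|
| $N,\ n,\ d$ | Clients, records per client, model dimension |
| $\mu<L$ | Lower and upper curvature bounds of the losses |
| $\lambda,\ L_N$ | $L-\mu$ and $L-\lambda/N$ |
| $\mathcal X,\ D$ | Convex set containing all feasible models, and its diameter |
| $\theta\in(0,1]$ | Accuracy slack, in units of $\lambda D^2$ |
| $[M]$, TV | $\{1,\dots,M\}$; total variation distance |

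## II. Preliminaries

### A. Federated Learning

There are $N\ge2$ clients with $n$ records each. We identify a record with its loss $\ell:\mathbb R^d\to\mathbb R$. Let $f_i$ be the average loss of client $i$. The problem of [3] is

$$\min_x\ f(x)+h(x),\qquad f=\frac1N\sum_{i=1}^Nf_i. \tag{1}$$

We allow the output to be charged by a second regularizer $\tilde h$, such as a finer quantization grid. The *error* of $x$ is

$$f(x)+\tilde h(x)-\min_u\{f(u)+h(u)\}.$$

Taking $\tilde h=h$ gives the usual suboptimality in (1).

A *protocol* is a finite sequence of messages. The PS draws its coins at the start, and the *transcript* consists of these coins and all messages. The transcript so far determines who speaks next. A client's message is an arbitrary randomized function of the transcript so far and its own records. The output is a function of the transcript.

A protocol *has error $\gamma$* if, on every instance, its output has error at most $\gamma$ with probability at least $2/3$. It *uses $B$ bits* if, for fixed coins of the PS, the clients' messages take at most $2^B$ joint values. Rounds, computation and downlink messages are free.

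### B. Differential Privacy

As in [3], the adversary observes all messages.

**Definition 1.** A protocol is $(\epsilon,\delta)$-DP if the transcript laws $P,P'$ of any two instances differing in one record satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$.

The *sensitivity* of a query is its largest change, in Euclidean norm, when one record is replaced.

**Lemma 1** ([22], [23]).

(i) Let $\epsilon\le1$ and $\delta\le1/e$. Answering $k$ adaptive queries of sensitivity $s$ with Gaussian noise of variance $9ks^2\ln(1/\delta)/(2\epsilon^2)$ per coordinate is $(\epsilon,\delta)$-DP.

(ii) Given $K$ options with scores of sensitivity $s$, the exponential mechanism is $(\epsilon,0)$-DP. With probability at least $1-\beta$, it selects a score within $(2s/\epsilon)\ln(K/\beta)$ of the minimum.

### C. Quadratic Envelopes

For $\rho\in\mathbb R$, define

$$h^{[\rho]}(z)=\inf_{\mathbb EU=z}\mathbb E\Big[h(U)+\frac\rho2\|U-z\|^2\Big],$$

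where $U$ is a finitely supported random vector. This is the cheapest unbiased rounding of $z$ when variance has price $\rho/2$. The *envelope gap* is

$$\Gamma_\rho(h,\tilde h)=\sup_{z\in\operatorname{conv}\operatorname{dom}h}\big\{\tilde h^{[\rho]}(z)-h^{[\mu]}(z)\big\}. \tag{2}$$

For a center $c$ and a slope $g$, write

$$\Phi_\rho(x)=\langle g,x-c\rangle+\frac\rho2\|x-c\|^2 .$$

Expanding the square shows that $\Phi_\rho+h^{[\rho]}$ is the convex hull of $\Phi_\rho+h$. The convex hull of a proper lower semicontinuous function with bounded domain is proper and lower semicontinuous, and its defining infimum is attained wherever finite [10, Corollary 3.47].

## III. Proposed Privacy-preserving Federated Method

### A. Contenders and Their Packing Number

Given $(c,g)$, define

$$V_\rho=\min_x\{\Phi_\rho(x)+\tilde h(x)\},\qquad \mathcal C_\rho^\gamma(c,g)=\{u:\Phi_\mu(u)+h(u)\le V_\rho-\gamma\}.$$

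For $\rho>0$, the minimizer defining $V_\rho$ is $\operatorname{prox}_{\tilde h/\rho}(c-g/\rho)$, which has the form of the server update in [3]. If $g=\nabla f(c)$ and $\rho=L$, only the *contenders* $u\in\mathcal C_L^\gamma(c,g)$ can improve on this step by $\gamma$.

**Definition 2.** The *packing number* $M_\rho(\gamma,\theta)$ is the supremum, over $c\in\mathcal X$ and $g\in\mathbb R^d$, of the lengths of sequences $u_1,\dots,u_M\in\mathcal C_\rho^\gamma(c,g)$ satisfying

$$|\langle u_j-c,\ u_k-c\rangle|\le\theta^2D^2\qquad(j\ne k). \tag{3}$$

Repetitions are allowed. We set $M_\rho=1$ if all contender sets are empty.

The packing number does not depend on any data.

### B. Averaging and Branching

The PS moves to an average of models when this guarantees progress, and branches otherwise.

**Algorithm 1: Average-or-Branch**

*Input:* $\gamma$, $\theta$ and a depth $T$. Start with the single center $c=0$ at depth $0$.

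For $t=0,\dots,T$, process all centers $c$ of depth $t$ in parallel.

1. **Client side:** Report $\nabla f_i(c)$, with Gaussian noise and rounding.
2. **Server side:** Average the reports to obtain $g$. Store a minimizer $x_c$ of $\Phi_L+\tilde h$.
3. Form the compact convex set $\bar{\mathcal C}=\{z:\Phi_\mu(z)+h^{[\mu]}(z)\le V_L-\gamma\}$. If it is empty, $c$ has no children.
4. *Average.* Otherwise, if $\operatorname{dist}(c,\bar{\mathcal C})\ge\theta^2D$, the only child is the projection of $c$ onto $\bar{\mathcal C}$.
5. *Branch.* In the remaining case, take a sequence in $\mathcal C_L^\gamma(c,g)$ that satisfies (3) and cannot be extended. The children are the projections onto $\mathcal X$ of the points $c\pm\theta^2(u_j-c)$.

Finally, the clients report $f_i(x_c)-f_i(0)$ for every stored model, with noise and rounding. The PS outputs the stored model with the smallest estimated value of $f+\tilde h$.

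## IV. Privacy, Convergence and Optimality Analysis

### A. Assumptions

**Assumption 1 (Curvature).** Every record loss is differentiable and satisfies, for all $x,y$,

$$\frac\mu2\|y-x\|^2\le\ell(y)-\ell(x)-\langle\nabla\ell(x),y-x\rangle\le\frac L2\|y-x\|^2 .$$

The number $\mu$ may be negative. The choice $\mu=-L$ gives all $L$-smooth losses.

**Assumption 2 (Regularizers).** The functions $h,\tilde h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ are proper and lower semicontinuous. The closed convex hull $\mathcal X$ of their domains contains $0$ and has diameter $D\in(0,\infty)$.

**Assumption 3 (Bounded gradient).** For a public vector $g_0$ and a number $G\ge3\lambda D$, every record satisfies $\|\nabla\ell(x)-\mu x-g_0\|\le G$ on $\mathcal X$.

The usual bounded-gradient assumption implies Assumption 3 with $g_0=0$, after enlarging $G$. A protocol may depend on $g_0$, and its guarantees must hold for every $g_0$.

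### B. Privacy and Convergence of Algorithm 1

**Theorem 1.** Choose $T$ and $Q$ in either of the following ways.

(a) If $M=M_L(\gamma,\theta)<\infty$, take $T=\lfloor\theta^{-4}\rfloor$ and $Q=2(2M)^T$.

(b) If $\gamma\ge\Gamma_L(h,\tilde h)+\theta\lambda D^2/2$, take $T=\lfloor\theta^{-1}\rfloor$ and $Q=T+1$. In this case the algorithm never branches.

Let $R=G/(\theta\lambda D)$, $\epsilon\le1$ and $\delta\le1/e$. There is an absolute constant $C$ such that, if

$$Nn^2\epsilon^2\ge CQR^2(d+\ln Q)\ln(1/\delta), \tag{4}$$

then Algorithm 1 is $(\epsilon,\delta)$-DP and has error $\gamma+3\theta\lambda D^2$. It uses $T+2$ rounds, at most $Q$ gradients and $Q$ loss differences per client, and $O(NdQ\log(NdQR))$ bits. Without privacy, (4) is unnecessary.

*Proof:* See Appendix A. ∎

### C. A Lower Bound for All Protocols

**Theorem 2.** Let $M$ be an integer with $\theta^{-2}\le M\le M_{L_N}(\gamma,\theta)$. Consider any protocol with error $\gamma-5\theta\lambda D^2$.

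(a) If it uses $B$ bits, then $B+1\ge M/(72N^3)$.

(b) If it is $(\epsilon,\delta)$-DP with $\delta\le1/(6Nn)$, then $(Nn)^3\ge M/(72e^{2\epsilon})$, regardless of its communication.

*Proof:* See Appendix B. ∎

**Remark 1 (The bounds match).** Since $V_{L_N}\ge V_L-\lambda D^2/(2N)$,

$$M_L\big(\gamma+\lambda D^2/(2N),\theta\big)\le M_{L_N}(\gamma,\theta).$$

Suppose some protocol has error $\gamma$. Put $S=N(B+1)$ if it uses $B$ bits, or $S=Nn$ if it is $(1,1/(6Nn))$-DP. Theorems 1 and 2 show that Algorithm 1 attains error

$$\gamma+\Big(8\theta+\frac1{2N}\Big)\lambda D^2\qquad\text{with}\qquad Q=(S/\theta)^{O(\theta^{-4})}.$$

Thus arbitrary local computation and interaction can be replaced by a constant number of rounds of gradient and loss evaluations, at polynomial cost and with this loss in accuracy.

**Remark 2 (Gradient evaluations).** On the instances of Appendix B, a client can specify its loss and gradient at any point exactly by naming at most $d+1$ vertices of a polytope, by Carathéodory's theorem. Theorem 2(a) therefore gives a lower bound of order $M/(N^4d\log M)$, for large $M$, on the number of exact first-order queries to $f$.

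### D. Separable Regularizers

Call the regularizers *separable* if

$$h(x)=\sum_{b=1}^m\varphi(x_b),\qquad\tilde h(x)=\sum_{b=1}^m\tilde\varphi(x_b),$$

where the blocks have fixed dimension and $\varphi,\tilde\varphi$ satisfy Assumption 2 with diameter $D_0$. Then $d=\Theta(m)$ and $D^2=mD_0^2$. Write $\Gamma_\rho=\Gamma_\rho(\varphi,\tilde\varphi)$. Asymptotic statements below keep $\varphi,\tilde\varphi,\mu,L,N,\gamma$ and $G/(\lambda D)$ fixed.

**Theorem 3.** Let the regularizers be separable.

(a) If $\gamma>\Gamma_L$, Algorithm 1 attains error $\gamma m$ in $O(1+\lambda D_0^2/(\gamma-\Gamma_L))$ rounds, with at most one gradient per client per round. It uses $O(d\log d)$ bits, and $n=O(\sqrt{d\ln(1/\delta)}/\epsilon)$ records suffice for $(\epsilon,\delta)$-DP.

(b) If $\gamma<\Gamma_{L_N}$, every protocol with error $\gamma m$ needs $e^{\Omega(d)}$ bits. If it is $(1,1/(6Nn))$-DP, it needs $n=e^{\Omega(d)}$.

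Moreover, $\Gamma_L-\lambda D_0^2/(2N)\le\Gamma_{L_N}\le\Gamma_L$.

*Proof:* See Appendix C. ∎

### E. A Fixed Number of Clients

With few clients, local computation can improve the error (Example 4). A different protocol removes the $1/N$ loss in Remark 1.

**Theorem 4.** Fix $N\ge2$, $\theta$ and $G/(\lambda D)$, and let $\epsilon\le1$.

(a) There is a constant $C$, independent of $d,h,\tilde h$ and $\epsilon$, with the following property. Let $S\ge2$. Suppose a protocol has error $\gamma$ and either uses $S$ bits or is $(1,1/(6Nn))$-DP with $n\le S$. Then, for every $n\ge Cd^2S^C/\epsilon$, some $(\epsilon,0)$-DP protocol has error $\gamma+7\theta\lambda D^2$ and uses $Cd^2S^C$ bits. Without privacy, it can be made deterministic and works for every $n$.

(b) For separable regularizers there is a threshold $\Gamma_N^\star\in[\Gamma_{L_N},\Gamma_L]$. If $\gamma>\Gamma_N^\star$, error $\gamma m$ is attainable under $(\epsilon,0)$-DP with $O(d^2)$ bits and $n=O(d^2/\epsilon)$. If $\gamma<\Gamma_N^\star$, both lower bounds of Theorem 3(b) hold.

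*Proof:* See Appendix D. ∎

## V. Examples and Discussions

Throughout this section $\rho>\mu$. This covers $\rho=L$ and $\rho=L_N$.

**Example 1 (Vanishing error per block).** Let $\tilde\varphi=\varphi$. If $\varphi+\frac\mu2\|\cdot\|^2$ is convex, both envelopes equal $\varphi$, so $\Gamma_\rho=0$. Conversely, if $U$ attains $\varphi^{[\rho]}(z)$, then

$$\varphi^{[\rho]}(z)-\varphi^{[\mu]}(z)\ge\frac{\rho-\mu}2\,\mathbb E\|U-z\|^2.$$

So $\Gamma_\rho=0$ forces $U=z$, and hence $\varphi=\varphi^{[\mu]}$. For every $N\ge2$, arbitrarily small error per block is therefore attainable at subexponential cost **if and only if** $\varphi+\frac\mu2\|\cdot\|^2$ is convex.

**Example 2 ($\ell_0$ penalty).** Let $\mu,a>0$ and $\varphi=\tilde\varphi=a\,\mathbf 1\{x\ne0\}$ on a compact interval containing $\pm\sqrt{2a/\mu}$. The envelope $\varphi^{[\rho]}(z)$ equals $\sqrt{2a\rho}\,|z|-\rho z^2/2$ for $|z|\le\sqrt{2a/\rho}$, and $a$ elsewhere on the interval. The gap is largest at $|z|=\sqrt{2a}/(\sqrt\rho+\sqrt\mu)$, giving

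$$\Gamma_\rho=a\,\frac{\sqrt\rho-\sqrt\mu}{\sqrt\rho+\sqrt\mu}.$$

With $\kappa=L/\mu$, the optimal error per coordinate tends to $a(\sqrt\kappa-1)/(\sqrt\kappa+1)$ as $N$ grows.

**Example 3 (Quantization).** Let $\mu>0$. Let $\varphi$ constrain a weight to $\{0,1,\dots,K\}$, and let $\tilde\varphi$ constrain it to the multiples of $1/q$ in $[0,K]$, for a positive integer $q$. If $z$ is at distance $t$ from a grid of spacing $s$, its envelope is $\rho t(s-t)/2$. The gap is largest near a coarse grid point, so

$$\Gamma_\rho=\max_{0\le t\le1/(2q)}\frac{(\rho/q-\mu)t-(\rho-\mu)t^2}2=\frac{(\rho/q-\mu)_+^2}{8(\rho-\mu)}.$$

This vanishes exactly when $q\ge\rho/\mu$. For large $N$, the best coarse model can thus be matched to arbitrarily small error per weight, at subexponential cost, exactly when $q\ge\lceil\kappa\rceil$. This amounts to about $\log_2\kappa$ extra bits per weight.

**Example 4 (The role of $L_N$).** For weights constrained to $\{\pm1\}$, we have $\varphi^{[\rho]}(z)=\rho(1-z^2)/2$, so $\Gamma_{L_N}=(1-1/N)\lambda/2$. This value is attainable. Clients $2,\dots,N$ send their gradients at $0$, and client 1 minimizes $f_1(x)+\sum_{i\ge2}\langle\nabla f_i(0),x\rangle$ over the cube. Each omitted remainder lies in $[\mu d/2,Ld/2]$, so the error is at most $d\,\Gamma_{L_N}$, up to rounding. Hence $L_N$ cannot be increased in Theorem 3(b).

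**Example 5 (Top-$k$ models).** Let $\mu>0$, and let $h=\tilde h$ impose $\|x\|_0\le k$ and $\|x\|\le1$. Take $c=0$ and $g=-\mu\mathbf 1/\sqrt k$. Then $V_\rho=-\mu^2/(2\rho)$. Every vector $\mathbf 1_I/\sqrt k$ with $|I|=k$ is a contender for $\gamma=\frac\mu2(1-\mu/\rho)$.

Put $\alpha=4\theta^2$. A random $k$-set meets a fixed one in more than $\alpha k$ elements with probability at most $(ek/(\alpha d))^{\alpha k}$. Greedy selection gives $M_\rho\ge(\alpha d/(ek))^{\alpha k}$. For large $d/k$, any fixed error below $\frac\mu2(1-\mu/L_N)$ therefore costs $(d/k)^{\Omega(k)}$ bits. In this worst-case sense, no aggregation rule removes the curse of primal averaging.

## VI. Conclusions

One packing number describes the cost of global optimization in composite FL, whether cost is measured in gradients, bits or private records. For separable regularizers, the cost changes from polynomial to exponential at a threshold given by quadratic envelopes, up to $O(1/N)$.

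The results are worst-case over losses and assume that the adversary sees all messages. The polynomial exponents depend on the accuracy slack, and we do not bound the running time of the general protocols. The best exponents, and a formula for $\Gamma_N^\star$ at small $N$, remain open.

## Appendix A: Proof of Theorem 1

*Accuracy.* Suppose first that all averaged gradients are accurate to $\theta\lambda D$, and all averaged loss differences to $\theta\lambda D^2$. Let $u^\star$ minimize $f+h$.

If $u^\star$ is not a contender at a center $c$, Assumption 1 gives

$$
\begin{aligned}
f(x_c)+\tilde h(x_c)-f(u^\star)-h(u^\star)
&\le V_L-\Phi_\mu(u^\star)-h(u^\star)+\langle\nabla f(c)-g,x_c-u^\star\rangle\\
&\le\gamma+\theta\lambda D^2.
\end{aligned}
$$

The final selection loses at most another $2\theta\lambda D^2$. It remains to find such a center.

Suppose $u^\star$ is a contender at $c$, so that $u^\star\in\bar{\mathcal C}$. We claim that some child $c'$ satisfies

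$$\|u^\star-c'\|^2\le\|u^\star-c\|^2-\theta^4D^2. \tag{5}$$

In an averaging step, projection decreases the squared distance by at least $\|c'-c\|^2\ge\theta^4D^2$. In a branching step, $u^\star$ cannot extend the chosen sequence. Hence some $v=\pm(u_j-c)$ has $\langle u^\star-c,v\rangle>\theta^2D^2$. Since $\|v\|\le D$, moving to $c+\theta^2v$ decreases the squared distance by at least $2\theta^4D^2-\theta^4D^2$. Projection onto $\mathcal X$ does not increase it. This proves (5).

The initial squared distance is at most $D^2$, so in case (a), (5) cannot hold $T+1$ times in succession. Some center of depth at most $T$ therefore does not have $u^\star$ as a contender. Each center has at most $2M$ children, whatever the reports, so at most $Q$ centers are processed.

In case (b), every $z\in\bar{\mathcal C}$ satisfies

$$\Phi_\mu(z)+h^{[\mu]}(z)+\gamma\le V_L\le\Phi_L(z)+\tilde h^{[L]}(z).$$

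Thus $\gamma\le\Gamma_L(h,\tilde h)+\frac\lambda2\|z-c\|^2$, which gives $\|z-c\|^2\ge\theta D^2$. The algorithm never branches, and (5) holds with decrease $\theta D^2$. Depth $\lfloor1/\theta\rfloor$ suffices.

*Privacy and bits.* After subtracting public terms, each client answers at most $2Q$ queries of the forms

$$\nabla f_i(c)-\mu c-g_0,\qquad \frac{f_i(x)-f_i(0)-\frac\mu2\|x\|^2-\langle g_0,x\rangle}{D}.$$

Each has norm at most $G$ and sensitivity at most $2G/n$. By Lemma 1(i), noise variance $\sigma^2=36QG^2\ln(1/\delta)/(n\epsilon)^2$ gives $(\epsilon,\delta)$-DP.

With probability at least $5/6$, all averaged noise vectors have norm $O(\sigma\sqrt{(d+\ln Q)/N})$. By (4), this is at most $\theta\lambda D/2$. With probability at least $5/6$, all noisy coordinates have magnitude $O(G\sqrt{N\ln(NdQ)})$. Clip at that level and round to a grid of spacing $\theta\lambda D/\sqrt d$. This preserves privacy and gives the required accuracy and bit count. ∎

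## Appendix B: Proof of Theorem 2

We need a lemma in which records are subsets of $[M]$. Call an input *disjoint* if each element occurs at no more than one client. Call it *$j$-planted* if $j$ belongs to all $Nn$ records and every other element occurs at no more than one client.

**Lemma 2.** Suppose a protocol consists of an $(\epsilon,\delta)$-DP stage with $\delta\le1/(6Nn)$, followed by an arbitrary $B$-bit stage. It outputs a set $\Lambda\subseteq[M]$. Suppose $|\Lambda|\le M/6$ on disjoint inputs, and $\mathbb P(j\in\Lambda)\ge2/3$ on every $j$-planted input. Then

$$M\le72e^{2\epsilon}(B+1)(Nn)^3.$$

*Proof:* See Appendix E. ∎

*The instances.* Take $c$, $g$ and $u_1,\dots,u_M\in\mathcal C_{L_N}^\gamma(c,g)$ satisfying (3). Write $v_j=u_j-c$ and $y=x-c$. For $A\subseteq[M]$, define

$$K_A=\operatorname{conv}\big(\{0\}\cup\{v_j:j\in A\}\big),\qquad \ell_A(x)=\Phi_\mu(x)+\frac\lambda2\operatorname{dist}^2(y,K_A).$$

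Half the squared distance to a closed convex set is convex and 1-smooth, so Assumption 1 holds. Since $\operatorname{dist}(y,K_A)\le D$ for $x\in\mathcal X$, Assumption 3 holds with $g_0=g-\mu c$.

Consider a $j^\star$-planted input. Every $K_A$ contains $v_{j^\star}$, so

$$\min(f+h)\le\Phi_\mu(u_{j^\star})+h(u_{j^\star})\le V_{L_N}-\gamma. \tag{6}$$

*A good output correlates with the planted direction.* Fix $x\in\mathcal X$. For each record $A$, write the projection of $y$ onto $K_A$ as $p=\sum_ja_jv_j$, where $a\ge0$ is supported on $A$ and $\sum_ja_j\le1$. Let $\mathbb E$ average over the $Nn$ records. Put

$$\bar a_j=\mathbb Ea_j,\qquad\bar p=\sum_{j\ne j^\star}\bar a_jv_j,\qquad\beta=\theta^2D^2,\qquad\omega=\frac1N+\theta.$$

By (3), the cross terms in $\|p\|^2$ total at most $\beta$ in absolute value, and likewise for $\|\bar p\|^2$. For $j\ne j^\star$, the coefficient $a_j$ vanishes outside one client. Cauchy–Schwarz therefore gives $\bar a_j^2\le\omega\,\mathbb Ea_j^2$. Hence

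$$\mathbb E\|p\|^2\ge\frac1\omega\sum_{j\ne j^\star}\bar a_j^2\|v_j\|^2-\beta\ge\frac{\|\bar p\|^2-\beta}\omega-\beta .$$

Using $2\langle y,\bar p\rangle-\|\bar p\|^2/\omega\le\omega\|y\|^2$, we obtain

$$
\begin{aligned}
\mathbb E\|y-p\|^2&\ge(1-\omega)\|y\|^2-2|\langle y,v_{j^\star}\rangle|-\beta/\omega-\beta\\
&\ge(1-1/N)\|y\|^2-2|\langle y,v_{j^\star}\rangle|-3\theta D^2.
\end{aligned}
$$

Since $\mu+\lambda(1-1/N)=L_N$,

$$f(x)+\tilde h(x)\ge V_{L_N}-\lambda|\langle y,v_{j^\star}\rangle|-\tfrac32\theta\lambda D^2. \tag{7}$$

*Decoding.* Given the output $x$, let

$$\Lambda=\{j:|\langle x-c,v_j\rangle|\ge\tfrac72\theta D^2\},$$

with $\Lambda=\emptyset$ if $x\notin\mathcal X$. By (6) and (7), error at most $\gamma-5\theta\lambda D^2$ implies $j^\star\in\Lambda$.

The Gram matrix of the $v_j$ has norm at most $(1+M\theta^2)D^2$. Thus $\sum_j\langle y,v_j\rangle^2\le(1+M\theta^2)D^4$, and

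$$|\Lambda|\le\tfrac4{49}(\theta^{-2}+M)\le M/6.$$

Lemma 2 with $B=0$ proves (b). For (a), give each client $n$ copies of one loss, and apply the lemma with one record per client and $\epsilon=\delta=0$. ∎

## Appendix C: Proof of Theorem 3

Envelopes of separable functions are sums of block envelopes, so $\Gamma_L(h,\tilde h)=m\Gamma_L$. Apply Theorem 1(b) with error parameter $m\Gamma_L+\theta\lambda D^2/2$, where

$$\theta=\min\{1,(\gamma-\Gamma_L)/(4\lambda D_0^2)\}.$$

This proves (a). The inequalities between $\Gamma_L$ and $\Gamma_{L_N}$ hold because every rounding of a block has variance between $0$ and $D_0^2$.

For (b), choose $\gamma<\gamma'<\Gamma_{L_N}$, and $\theta$ with $5\theta\lambda D_0^2\le\gamma'-\gamma$. By (2), there are a point $z$, a finitely supported $U$ with mean $z$, and $\zeta>0$ such that

$$\tilde\varphi^{[L_N]}(z)>a+\gamma'+\zeta,\qquad a=\mathbb E\Big[\varphi(U)+\frac\mu2\|U-z\|^2\Big].$$

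The left side is the value at $z$ of the convex hull of $\tilde\varphi+\frac{L_N}2\|\cdot-z\|^2$. This hull is proper and lower semicontinuous, so it is the supremum of its affine minorants. Hence some vector $w$ satisfies

$$\langle w,x-z\rangle+\frac{L_N}2\|x-z\|^2+\tilde\varphi(x)\ge a+\gamma'+\zeta\qquad\text{for all }x.$$

Take $c=(z,\dots,z)$ and $g=(w,\dots,w)$. Then $V_{L_N}\ge m(a+\gamma'+\zeta)$.

Draw $u_1,\dots,u_M$ with all blocks independent copies of $U$. The sum $\Phi_\mu(u_j)+h(u_j)$ has bounded independent terms and mean $ma$. By Hoeffding's inequality, $u_j\in\mathcal C_{L_N}^{\gamma'm}(c,g)$ except with probability $e^{-\Omega(m)}$. Each inner product in (3) has mean zero and violates (3) with probability at most $2e^{-\theta^4m/2}$.

A union bound gives $M_{L_N}(\gamma'm,\theta)\ge e^{\Omega(m)}$. Theorem 2 completes the proof. ∎

## Appendix D: Proof of Theorem 4

Rescale so that $\lambda=D=1$. Constants may depend on $N$, $\theta$ and $G$. Put $r=\lceil2/\theta\rceil$ and $k=Nr$. Given a vector $g$, write

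$$H=h+\tfrac\mu2\|\cdot\|^2+\langle g,\cdot\rangle,$$

and define $\tilde H$ from $\tilde h$ in the same way. We use four notions.

- A *cap* is a function $q(x)=\frac12\|x-p\|^2+t$ with $\|p\|\le2$ and $|t|\le3$. Its values on $\mathcal X$ lie in $[-3,8]$. A *mixture* of caps is the cap given by a convex combination of their parameters $(p,t)$.
- A *certificate of level $\tau$* is a tuple of caps $(q_1,\dots,q_N)$ with $\min(H+\frac1N\sum_iq_i)\le\tau$.
- A *split* of a sequence of certificates chooses, for each client $i$, a mixture $\bar q_i$ of their $i$th caps, with different clients using disjoint positions. Its *value* is $\min(\tilde H+\frac1N\sum_i\bar q_i)$.
- A *$\gamma$-obstruction* is a sequence of at least $N$ certificates, for a common $g$ and $\tau$, all of whose splits have value greater than $\tau+\gamma$.

Call a split *short* if each client uses at most $r$ positions. Every split can be made short while raising its value by at most $\theta$. Indeed, replace each mixture by the average of $r$ independent samples from it. At the original minimizer, the expected increase is at most $2/r\le\theta$. This is Maurey's sampling argument.

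**Lemma 3.** Suppose a $\gamma$-obstruction of length $M$ exists. If a protocol with error $\gamma-\theta$ uses $S\ge1$ bits, or is $(1,1/(6Nn))$-DP with $n\le S$, then $M=O(S^3)$.

*Proof:* Reserve position $M-N+i$ for client $i$. To its record $A\subseteq[M-N]$ assign the loss

$$\tfrac\mu2\|x\|^2+\langle g,x\rangle+\min_{\bar q}\bar q(x),$$

where $\bar q$ ranges over mixtures of the $i$th caps at positions $A\cup\{M-N+i\}$. The last term is the Moreau envelope of a polyhedral convex function. It is therefore convex and 1-smooth, and its gradient has norm at most $3$ on $\mathcal X$. The assumptions hold with $g_0=g$.

On disjoint inputs, $f+\tilde h>\tau+\gamma$ everywhere. On planted inputs, $\min(f+h)\le\tau$, so the output has value at most $\tau+\gamma-\theta$ with probability at least $2/3$.

If the output is outside $\operatorname{dom}\tilde h$, return $\Lambda=\emptyset$. Otherwise, each client announces the average of its last terms at the output, to accuracy $\theta/2$. This takes $O(1)$ bits. Return $\Lambda=[M-N]$ if the estimated objective is at most $\tau+\gamma-\theta/2$, and $\Lambda=\emptyset$ otherwise. Lemma 2 applies, with repeated records in the communication case. ∎

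**Lemma 4.** Suppose $M\ge k$ and no $\gamma$-obstruction has length $M$. Then a deterministic protocol has error $\gamma+6\theta$ and uses $O(d^2M^k)$ bits. It can be made $(\epsilon,0)$-DP with $n=O(d^2M^{k+1}/\epsilon)$.

*Proof:* **Certificates for the input.** Subtract constants so that every loss vanishes at $0$. Client $i$ announces $b_i$ with $\|b_i-\nabla f_i(0)\|\le1$. Put

$$g=\frac1N\sum_ib_i,\qquad\psi_i=f_i-\tfrac\mu2\|\cdot\|^2-\langle b_i,\cdot\rangle.$$

Each $\psi_i$ is convex and 1-smooth, with values in $[-1,3/2]$ on $\mathcal X$. Define the *violation* of a cap by $w_i(q)=\max_{\|x\|\le5}(\psi_i-q)(x)$.

If caps with centers $p_j$ have violations at most $3\theta$, their mixture $\bar q$, with weights $a_j$ and center $\bar p$, satisfies

$$\psi_i(x)\le\sum_ja_j\psi_i(x+p_j-\bar p)\le\bar q(x)+3\theta\qquad(x\in\mathcal X). \tag{8}$$

Let $u^\star$ minimize $f+h$, with value $F^\star$. The tangent quadratic upper bound for $\psi_i$ at $u^\star$ has parameters

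$$p=u^\star-\nabla\psi_i(u^\star),\qquad t=\psi_i(u^\star)-\tfrac12\|\nabla\psi_i(u^\star)\|^2.$$

It is a cap, because $x\mapsto x-\nabla\psi_i(x)$ is nonexpansive and $\|\nabla\psi_i(u^\star)\|\le2$.

Fix a net of $e^{O(d)}$ caps that approximates every cap within $\theta$ on $\|x\|\le5$. For every $\tau\ge F^\star+\theta$, it follows that some level-$\tau$ certificate $z^\star$ from this net has all its violations at most $\theta$.

**Witnesses are abundant.** Divide the positions of a $k$-tuple into $N$ groups of $r$, one per client. Call a $k$-tuple of level-$\tau$ certificates a *witness* if it has a split that respects these groups and has value at most $\tau+\gamma+\theta$.

By hypothesis, every sequence of $M$ certificates has a split of value at most $\tau+\gamma$. Making it short and padding it with unused positions gives a witness on $k$ distinct positions. Apply this to $M$ independent uniform samples from any nonempty pool of certificates. A union bound shows that $k$ such samples form a witness with probability at least $M^{-k}$.

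**Elimination.** Try the levels $\tau=\min H-1+j\theta$, for $j=0,1,\dots,\lceil5/\theta\rceil$, in order. At each level, start with the pool of all its certificates from the net.

A *phase* builds a $k$-tuple one position at a time. Let $\pi$ be the probability that a uniform completion of the current prefix is a witness. Let $E$ consist of the pool members whose addition leaves this probability at least $\pi/2$. Averaging shows that $E$ contains at least a $\pi/2$ fraction of the pool, and $\pi/2\ge(2M)^{-k}$ throughout the phase. The client $i$ owning the position does one of two things:

- It names a member of $E$ whose $i$th cap has violation at most $3\theta$. This member is appended.
- It declares that no member of $E$ has $i$th violation at most $\theta$. Then $E$ is deleted from the pool and a new phase begins.

A completed phase yields a witness. The PS outputs the minimizer for its split, which by (8) has objective at most $\tau+\gamma+4\theta$.

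After $O(dM^k)$ failed phases the pool is empty, and the next level begins. The certificate $z^\star$ is never deleted, so the protocol stops at a level at most $F^\star+2\theta$. Its error is at most $\gamma+6\theta$. It makes $K=O(dM^k)$ selections of $O(d)$ bits each.

**Privacy.** Make every selection by the exponential mechanism with budget $\epsilon/K$. Score a certificate by the violation of its $i$th cap, and give the declaration score $2\theta$. Any option within $\theta/2$ of the best is a valid response. Select $b_i$ similarly from a $1/2$-net of the ball of radius $G$ about $g_0$, scored by distance to $\nabla f_i(0)$.

All sensitivities are $O(1/n)$, and the bound $K$ holds whatever the responses. By Lemma 1(ii) and composition, $n=O(K(d+\ln K)/\epsilon)$ suffices. ∎

*Proof of Theorem 4(a).* By Lemma 3, every $(\gamma+\theta)$-obstruction has length $O(S^3)$. Apply Lemma 4. ∎

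*Proof of Theorem 4(b).* Return to the original units and put $\nu=\lambda D_0^2$. Define $\Gamma_N^\star$ as the supremum of all $\gamma$ for which $\gamma m$-obstructions on $m$ blocks can be arbitrarily long, with $m$ allowed to vary. Above this threshold their length is bounded independently of $m$. Lemma 4 with small $\theta$ gives the upper bound.

Now let $\gamma<\gamma'<\Gamma_N^\star$, and choose $\theta$ with $4\theta\nu\le\gamma'-\gamma$. Fix a $\gamma'm_0$-obstruction on $m_0$ blocks, of level $\tau$ and length $M_0\ge11k^2/\theta$. For large $m$, put $K=\lfloor m/m_0\rfloor$. Random choice gives $e^{\Omega(K)}$ words in $[M_0]^K$, any two of which agree in at most $2K/M_0$ places.

For each word, concatenate the certificates named by its letters, repeating the vector $g$. On the leftover blocks use $g=0$ and cap parameters $(0,0)$. Since $D^2$ adds over blocks, concatenated caps are caps. We obtain certificates of a common level $K\tau+O(1)$.

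A short split involves at most $k$ words. Their letters are pairwise distinct in all but $k^2K/M_0\le\theta K/11$ places. Where they are distinct, the split induces a split of the small obstruction and contributes more than $\tau+\gamma'm_0$. Each other place contributes at most $11\nu m_0$ less, by the bound on the range of caps. Every short split thus has value at least

$$K\tau+(\gamma'-\theta\nu)m-O(1).$$

Allowing general splits lowers this by at most $\theta\nu m$. For large $m$ we have a $(\gamma'-3\theta\nu)m$-obstruction of length $e^{\Omega(m)}$, and Lemma 3 gives both lower bounds. Finally, Theorem 3 places $\Gamma_N^\star$ in $[\Gamma_{L_N},\Gamma_L]$. ∎

## Appendix E: Proof of Lemma 2

Draw a disjoint input as follows. Independently for each $j$, choose an owner $o_j\in[N]$ and a count $k_j\in\{0,\dots,n\}$ uniformly. Put $j$ in the first $k_j$ records of client $o_j$. Let $\Pi$ be the full transcript and $o_{-j}$ the owners of the other elements.

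Let $P^j_{i,r}$ be the law of $(o_{-j},\Pi)$ given $(o_j,k_j)=(i,r)$. The law $P^j_0=P^j_{i,0}$ does not depend on $i$. Let $P^j_\star$ be the law when $j$ is instead put in every record. Define

$$\Delta_j=\sum_{i=1}^N\sum_{r=1}^n\mathrm{TV}(P^j_{i,r-1},P^j_{i,r}),\qquad\Delta=\frac1M\sum_j\Delta_j.$$

*Step 1: Correctness forces $\Delta\ge1/3$.* There are finitely many inputs, so each message has a density with respect to the average of its laws over the sender's possible inputs. The transcript density is thus a product with one factor per client.

Given $o_{-j}$, the clients' inputs apart from $j$ are independent, so averaging over them preserves this product form. Let $a_i$ and $b_i$ be the factors of client $i$ when none and all of its records contain $j$, respectively. For nonnegative numbers,

$$\Big(\prod_ia_i-\prod_ib_i\Big)_+\le\sum_i(a_i-b_i)_+\prod_{i'\ne i}a_{i'}.$$

Integration gives

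$$\mathrm{TV}(P^j_0,P^j_\star)\le\sum_i\mathrm{TV}(P^j_0,P^j_{i,n})\le\Delta_j.$$

The unconditioned law is a mixture of the $P^j_{i,r}$, and lies within $\Delta_j/N\le\Delta_j/2$ of $P^j_0$. Apply these bounds to the event $j\in\Lambda$ and average over $j$. This yields $2/3\le1/6+3\Delta/2$, so $\Delta\ge1/3$.

*Step 2: Privacy and communication bound $\Delta$.* Fix $(i,r)$. Let $W$ consist of all owners and all records except record $r$ of client $i$. It determines the set

$$J=\{j:o_j=i,\ k_j\in\{r-1,r\}\}.$$

Each $j$ belongs to $J$ with probability $p=2/(N(n+1))\ge1/(Nn)$. For $j\in J$, let $\xi_j=1$ if $k_j=r$, and $\xi_j=-1$ otherwise. Given $W$, these signs are independent and uniform, and they determine the one remaining record.

Given $j\in J$, the variable $W$ is independent of $\xi_j$ and determines $o_{-j}$. Let $s_j(W,\Pi)\in\{\pm1\}$ be the best predictor of $\xi_j$. Then

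$$p\sum_j\mathrm{TV}(P^j_{i,r-1},P^j_{i,r})\le\mathbb E\sum_{j\in J}s_j(W,\Pi)\,\xi_j. \tag{9}$$

Fix $W$, and let $\Pi_1$ be the first-stage transcript, including the coins of the PS. Define $\Psi(\Pi_1,\xi)\in[0,|J|]$ as the maximum of $0$ and the sums $\sum_{j\in J}s_j\xi_j$ over the at most $2^B$ continuations of $\Pi_1$.

Let $\Pi_1'$ be generated from an independent copy of the signs. The two inputs differ in at most one record. DP and the maximal inequality for Rademacher sums give

$$\mathbb E\Psi(\Pi_1,\xi)\le e^\epsilon\,\mathbb E\Psi(\Pi_1',\xi)+\delta|J|\le e^\epsilon\sqrt{2(B+1)|J|}+\delta|J|.$$

Average over $W$, using $\mathbb E|J|=pM$, and substitute into (9). Summing over $(i,r)$ gives

$$\frac13\le\Delta\le e^\epsilon\sqrt{\frac{2(B+1)(Nn)^3}{M}}+Nn\delta.$$

Since $Nn\delta\le1/6$, the lemma follows. ∎
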